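# A Short Convergence Proof for a Distributed Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, elementary proof of the convergence theorem of Chatzipanagiotis, Dentcheva and Zavlanos for their Accelerated Distributed Augmented Lagrangian method. The theorem concerns separable convex problems with linear coupling constraints, compact local sets and a Lagrangian saddle point. It allows stepsizes $0<\tau<1/q$, where $q$ is the largest number of blocks in one constraint. We obtain the decrease of the original merit function by expanding two differences of squares and adding them, and the same computation covers $0<\tau<2/(q+1)$. A separate argument shows that a stepsize $\tau\in(0,1)$ guarantees convergence on this class of problems exactly when $q\tau(2+\tau)<4$.

**Keywords** convex optimization · distributed optimization · augmented Lagrangian · Jacobi decomposition · Lyapunov function

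## 1 Introduction

For $i=1,\dots,N$, let $f_i:\mathbb R^{n_i}\to\mathbb R$ be a convex function, $\mathscr X_i\subseteq\mathbb R^{n_i}$ a nonempty closed convex set, and $A_i$ an $m\times n_i$ matrix. Given $b\in\mathbb R^m$, consider the problem

$$
\begin{aligned}
\min\ & \sum_{i=1}^N f_i(x_i)\\
\text{subject to }& \sum_{i=1}^N A_ix_i=b,\\
& x_i\in\mathscr X_i,\quad i=1,\dots,N.
\end{aligned}
\tag{1}
$$

Chatzipanagiotis, Dentcheva and Zavlanos [3] introduced the *Accelerated Distributed Augmented Lagrangian* (ADAL) method for this problem. Their main result [3, Theorem 2] assumes a saddle point, bounded sets $\mathscr X_i$ and a stepsize $0<\tau<1/q$, where $q$ is the largest number of blocks in one constraint. It states that the multipliers reach or converge to a dual solution, and that the primal sequence has accumulation points, all of which solve (1). Our purpose is to give a simpler proof of this result.

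ADAL descends from the Diagonal Quadratic Approximation method, whose analysis by Ruszczyński [11] already ties the stepsize to the sparsity of the constraints. It has been extended to noisy and to nonconvex problems [4, 5]. Lee, Chatzipanagiotis and Zavlanos [9] obtained $O(1/k)$ bounds for averages of the local minimizers, retaining the merit function of [3] and the condition $\tau<1/q$. He, Hou and Yuan [6] analyzed a related damped Jacobi scheme with a different multiplier update. Sharp parameter ranges are known for the proximal augmented Lagrangian method [8] and for the Chambolle–Pock method [1]. For ADAL itself, we know of no shorter proof of the convergence theorem than the original, and of no earlier determination of the stepsize range.

The proof in [3] reaches the decrease of the merit function through three lemmata. These transform an optimality inequality by means of two auxiliary multiplier sequences, and bound the resulting cross term row by row with Young's inequality. The passage to the limit then uses continuity properties of subdifferential and normal cone mappings.

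We keep the merit function of [3], but expand its old and new dual terms around one common point, $\lambda^k+\rho(\sum_iA_ix_i^k-b)$. The inner products that appear then add up exactly to the optimality inequality, so no cross term remains to be estimated. This removes the chain of lemmata and also enlarges the stepsize range. For the passage to the limit, continuity of the $f_i$ suffices.

The other ingredients are standard. Reading a subproblem as the minimization of an ordinary Lagrangian with a shifted multiplier is customary for alternating direction methods; see [2, Appendix A] and [7, Lemma 2.1]. Centering the merit function at an accumulation point is the usual Fejér monotonicity argument, as in [10]. Both steps are proved below.

Section 2 fixes the notation, and Section 3 states the method. Section 4 contains the complete convergence proof. Section 5, which that proof does not need, determines the exact range of stepsizes.

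## 2 Preliminaries

We write $x=(x_1,\dots,x_N)$, $\mathscr X=\mathscr X_1\times\dots\times\mathscr X_N$ and $r(x)=\sum_iA_ix_i-b$, where $\sum_i$ runs over all blocks. The Lagrangian of (1) is

$$
L(x,\lambda)=\sum_iL_i(x_i,\lambda)-\langle\lambda,b\rangle,
\qquad
L_i(x_i,\lambda)=f_i(x_i)+\langle\lambda,A_ix_i\rangle,
$$

and the dual problem is

$$
\max_{\lambda\in\mathbb R^m}\ \inf_{x\in\mathscr X}L(x,\lambda).
\tag{2}
$$

A pair $(x^*,\lambda^*)\in\mathscr X\times\mathbb R^m$ is a saddle point of $L$ precisely when

$$
r(x^*)=0
\quad\text{and}\quad
L_i(x_i^*,\lambda^*)\le L_i(x_i,\lambda^*)\quad\text{for all } i \text{ and all } x_i\in\mathscr X_i.
\tag{3}
$$

In that case $\sum_if_i(x_i^*)=\inf_{x\in\mathscr X}L(x,\lambda^*)$. By weak duality, $x^*$ then solves (1) and $\lambda^*$ solves (2).

The *maximum degree* $q$ is the largest number, over $j=1,\dots,m$, of matrices $A_i$ whose $j$-th row is nonzero. As the bound $1/q$ presupposes, we take $q\ge1$. If each $u_i$ lies in the range of $A_i$, then each coordinate of $\sum_iu_i$ has at most $q$ nonzero summands. The Cauchy–Schwarz inequality in each coordinate gives

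$$
\Big\|\sum_iu_i\Big\|^2\le q\sum_i\|u_i\|^2.
\tag{4}
$$

## 3 The Accelerated Distributed Augmented Lagrangian Method

Fix a penalty parameter $\rho>0$ and a stepsize $\tau\in(0,1)$. The method of [3] is the following.

**Accelerated Distributed Augmented Lagrangian (ADAL)**

**Step 0.** Choose any $x^1$, not necessarily in $\mathscr X$, and any $\lambda^1$. Put $k=1$.

**Step 1.** For each $i$, let $\hat x_i^k$ be any solution of

$$
\min_{x_i\in\mathscr X_i}\ L_i(x_i,\lambda^k)+\frac\rho2\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^k-b\Big\|^2.
\tag{5}
$$

**Step 2.** Put

$$
x^{k+1}=(1-\tau)x^k+\tau\hat x^k.
\tag{6}
$$

**Step 3.** Stop if $r(x^{k+1})=0$ and $A_i\hat x_i^k=A_ix_i^k$ for all $i$. If not, put

$$
\lambda^{k+1}=\lambda^k+\rho\tau\,r(x^{k+1})
\tag{7}
$$

and repeat from Step 1 with $k+1$ in place of $k$.

We abbreviate

$$
r^k=r(x^k),\qquad d_i^k=A_i(\hat x_i^k-x_i^k),\qquad s^k=\sum_id_i^k,
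$$

so that

$$
r(\hat x^k)=r^k+s^k,\qquad r^{k+1}=r^k+\tau s^k.
\tag{8}
$$

In particular, the method stops at iteration $k$ exactly when $r^k$ and all the $d_i^k$ vanish.

## 4 Convergence

Our assumptions are those of [3]:

**(A1)** Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and each $\mathscr X_i$ is nonempty, closed and convex.

**(A2)** A saddle point of $L$ exists.

**(A3)** The minimum in (5) is attained for every $i$ and $k$.

With any saddle point $(x^*,\lambda^*)$ we associate the merit function of [3],

$$
\phi^k=\rho\sum_i\|A_i(x_i^k-x_i^*)\|^2+\frac1\rho\big\|\lambda^k+\rho(1-\tau)r^k-\lambda^*\big\|^2.
\tag{9}
$$

Theorem 1 shows that $\phi^k$ decreases, and Theorem 2 deduces convergence. Since $1/q\le2/(q+1)$, both cover every stepsize allowed in [3]. We first record the optimality condition for Step 1.

**Lemma 1** *Assume (A1) and (A3), and put $y_i^k=\lambda^k+\rho(r^k+d_i^k)$. Then*

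$$
L_i(\hat x_i^k,y_i^k)\le L_i(x_i,y_i^k)\qquad\text{for all } x_i\in\mathscr X_i.
\tag{10}
$$

*Proof* At $\hat x_i^k$, the vector inside the norm in (5) equals $r^k+d_i^k$. Compare the objective of (5) at $\hat x_i^k$ and at $\hat x_i^k+t(x_i-\hat x_i^k)$, where $0<t\le1$. Convexity of $f_i$ gives

$$
0\le t\big[L_i(x_i,y_i^k)-L_i(\hat x_i^k,y_i^k)\big]+\frac{\rho t^2}{2}\|A_i(x_i-\hat x_i^k)\|^2.
$$

Divide by $t$ and let $t\downarrow0$. □

**Theorem 1** *Assume (A1)–(A3) and $0<\tau<2/(q+1)$. For every saddle point used in (9),*

$$
\phi^{k+1}\le\phi^k-\rho\tau\big(2-(q+1)\tau\big)\sum_i\|d_i^k\|^2-\rho\tau^2\|r^k\|^2.
\tag{11}
$$

*In particular, $\{\phi^k\}$ is strictly decreasing as long as the method does not stop.*

*Proof* We drop the index $k$ from $r^k,d_i^k,s^k$ and put

$$
e_i=A_i(x_i^k-x_i^*),\qquad v=\frac{\lambda^k-\lambda^*}{\rho}+r.
$$

Add (10) at $x_i=x_i^*$ to the inequality in (3) at $x_i=\hat x_i^k$. The values of $f_i$ cancel, leaving $\langle y_i^k-\lambda^*,A_i(\hat x_i^k-x_i^*)\rangle\le0$, that is,

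$$
\langle v+d_i,\ e_i+d_i\rangle\le0.
\tag{12}
$$

By (7) and (8), $\lambda^{k+1}+\rho(1-\tau)r^{k+1}=\lambda^k+\rho(r+\tau s)$. Hence

$$
\frac{\phi^k}{\rho}=\sum_i\|e_i\|^2+\|v-\tau r\|^2,
\qquad
\frac{\phi^{k+1}}{\rho}=\sum_i\|e_i+\tau d_i\|^2+\|v+\tau s\|^2.
$$

The differences of corresponding terms are

$$
\begin{aligned}
\|e_i+\tau d_i\|^2-\|e_i\|^2&=2\tau\langle d_i,\ e_i+d_i\rangle-\tau(2-\tau)\|d_i\|^2,\\
\|v+\tau s\|^2-\|v-\tau r\|^2&=2\tau\langle v,\ r+s\rangle+\tau^2\|s\|^2-\tau^2\|r\|^2.
\end{aligned}
$$

Sum the first identity over $i$ and add the second. Since $r+s=\sum_i(e_i+d_i)$, the inner products total $2\tau\sum_i\langle v+d_i,e_i+d_i\rangle$, which is nonpositive by (12). Therefore

$$
\frac{\phi^{k+1}-\phi^k}{\rho}\le-\tau(2-\tau)\sum_i\|d_i\|^2+\tau^2\|s\|^2-\tau^2\|r\|^2.
\tag{13}
$$

By (4), $\|s\|^2\le q\sum_i\|d_i\|^2$, and (11) follows. The decrease is strict unless $r$ and all the $d_i$ vanish, which is the stopping test. □

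**Theorem 2** *Assume (A1)–(A3), let the sets $\mathscr X_i$ be bounded, and let $0<\tau<2/(q+1)$.*

*(i) If ADAL stops at iteration $k$, then $\lambda^k$ solves (2) and $\hat x^k$ solves (1).*

*(ii) Otherwise, $\{\lambda^k\}$ converges to a solution of (2), the sequence $\{x^k\}$ has an accumulation point, and each of its accumulation points solves (1).*

*Proof* At termination, $r(\hat x^k)=0$ and $y_i^k=\lambda^k$ for all $i$. By (10), the pair $(\hat x^k,\lambda^k)$ satisfies (3), which proves (i).

For (ii), summing (11) over $k$ gives $r^k\to0$ and $d_i^k\to0$. Since $\{\phi^k\}$ is bounded, so is $\{\lambda^k\}$. The points $\hat x^k$ lie in the compact set $\mathscr X$. Let $(\tilde x,\mu)$ be any accumulation point of $\{(\hat x^k,\lambda^k)\}$. Along a subsequence converging to it, $y_i^k\to\mu$ and $r(\hat x^k)=r^k+s^k\to0$. Finite convex functions are continuous, so we may pass to the limit in (10). Thus $(\tilde x,\mu)$ satisfies (3) and is a saddle point.

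Now use this saddle point in (9). Because $A_i(x_i^k-\tilde x_i)=A_i(\hat x_i^k-\tilde x_i)-d_i^k$, we have $\phi^k\to0$ along the subsequence. By monotonicity the whole sequence $\{\phi^k\}$ tends to zero, and so $\lambda^k\to\mu$.

Finally, let $\delta(x)$ be the distance from $x$ to the solution set of (1), which is closed and convex. All accumulation points of the bounded sequence $\{\hat x^k\}$ lie in this set, so $\delta(\hat x^k)\to0$. Convexity of $\delta$ and (6) give

$$
\delta(x^{k+1})\le(1-\tau)\,\delta(x^k)+\tau\,\delta(\hat x^k).
$$

The sequence $\{x^k\}$ stays in the bounded convex hull of $\mathscr X\cup\{x^1\}$. It therefore has an accumulation point, and $\ell=\limsup_k\delta(x^k)$ is finite. The last inequality yields $\ell\le(1-\tau)\ell$, so $\ell=0$ and every accumulation point solves (1). □

**Remark 1** At finite termination, the primal solution to report is $\hat x^k$. The proof in [3] names $x^k$, which need not be optimal. For example, minimize $\xi_2$ over a single block $(\xi_1,\xi_2)\in[0,1]^2$ subject to $\xi_1=0$, starting from $x^1=(0,1)$ and $\lambda^1=0$. The method stops at once with $\hat x^1=(0,0)$, while neither $x^1$ nor $x^2=(0,1-\tau)$ is optimal. If the stopping test is ignored, (11) and the proof of (ii) apply unchanged, so the conclusion of (ii) holds for every run.

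**Remark 2** The distance function is used because $\{x^k\}$ and $\{\hat x^k\}$ need not have the same accumulation points. A variable in $[0,1]$ that enters neither the objective nor the coupling constraints may be chosen alternately as $0$ and $1$ in Step 1. Its averages (6) then accumulate at $(1-\tau)/(2-\tau)$ and $1/(2-\tau)$.

## 5 The Range of Stepsizes

The experiments in [3] suggest that stepsizes larger than $1/q$ can be used. Theorem 2 justifies a common primal and dual stepsize below $2/(q+1)$. We now show that, for $\tau\in(0,1)$, the exact condition is

$$
q\tau(2+\tau)<4,\qquad\text{equivalently}\qquad \tau<\sqrt{1+4/q}-1.
\tag{14}
$$

For $q=6$, the bound of [3], the bound of Theorem 2 and the bound (14) are approximately $0.167$, $0.286$ and $0.291$.

### 5.1 Convergence below the threshold

We let two consecutive residuals absorb part of the positive term in (13). He, Ma and Yuan [8] use a device of this kind for the proximal augmented Lagrangian method, where the analogous constant $(2+\gamma)/4$ occurs for a dual stepsize $\gamma$.

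**Theorem 3** *Assume (A1)–(A3), let the sets $\mathscr X_i$ be bounded, and let $\tau\in(0,1)$ satisfy (14). Then conclusions (i) and (ii) of Theorem 2 hold.*

*Proof* Fix any saddle point and put $\psi^k=\phi^k-\frac{\rho\tau^2}{2}\|r^k\|^2$. Applying (4) to $r^k=\sum_iA_i(x_i^k-x_i^*)$ gives $\rho\|r^k\|^2\le q\phi^k$. Since $q\tau^2<4\tau/(2+\tau)<4/3$, we obtain

$$
\tfrac13\phi^k\le\psi^k\le\phi^k.
\tag{15}
$$

The derivation of (13) did not use the bound $\tau<2/(q+1)$. Hence

$$
\frac{\psi^{k+1}-\psi^k}{\rho}\le-\tau(2-\tau)\sum_i\|d_i^k\|^2+\tau^2\|s^k\|^2-\frac{\tau^2}{2}\big(\|r^k\|^2+\|r^{k+1}\|^2\big).
$$

By (8) and the parallelogram law,

$$
\|r^k\|^2+\|r^{k+1}\|^2=\tfrac12\|r^k+r^{k+1}\|^2+\tfrac{\tau^2}{2}\|s^k\|^2.
$$

After this substitution, $\|s^k\|^2$ has the positive coefficient $\tau^2(2-\tau)(2+\tau)/4$. Using (4), we get

$$
\frac{\psi^{k+1}-\psi^k}{\rho}\le-\tau(2-\tau)\Big(1-\frac{q\tau(2+\tau)}{4}\Big)\sum_i\|d_i^k\|^2-\frac{\tau^2}{4}\|r^k+r^{k+1}\|^2.
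$$

Thus $\{\psi^k\}$ is nonnegative and nonincreasing. On an infinite run, summation gives $d_i^k\to0$ and $r^k+r^{k+1}\to0$. It follows that $2r^k=(r^k+r^{k+1})-\tau s^k\to0$. By (15), the sequence $\{\phi^k\}$ is bounded, and it tends to zero whenever one of its subsequences does. These are the only consequences of Theorem 1 used in the proof of Theorem 2, so that proof applies. □

### 5.2 A cycle at and above the threshold

**Theorem 4** *Let $\rho>0$, $\tau\in(0,1)$ and a positive integer $q$ satisfy $q\tau(2+\tau)\ge4$. There is a problem of maximum degree $q$, with bounded sets and satisfying (A1)–(A3), on which ADAL fails from a suitable starting point: it never stops, $\{\lambda^k\}$ does not converge, and no accumulation point of $\{x^k\}$ is feasible.*

*Proof* Take $N=q$, $m=1$, $b=0$, and $n_i=1$, $f_i=0$, $\mathscr X_i=[-1,1]$, $A_i=1$ for all $i$. Assumptions (A1) and (A3) are clear, and $(0,0)$ is a saddle point. With $a=\tau/(2-\tau)$, we claim that

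$$
x_i^k=(-1)^ka,\qquad\lambda^k=(-1)^k\,\frac{\rho\tau qa}{2}
\tag{16}
$$

is a run of the method.

Given these values at iteration $k$, the objective of (5) is a strictly convex quadratic with unconstrained minimizer

$$
(-1)^{k+1}a\Big(q-1+\frac{q\tau}{2}\Big).
$$

Its absolute value is at least $1$ exactly when $q\tau(2+\tau)\ge4$. Hence $\hat x_i^k=(-1)^{k+1}$. Since $\tau=(2-\tau)a$, the updates (6) and (7) give

$$
\begin{aligned}
x_i^{k+1}&=(-1)^k\big[(1-\tau)a-\tau\big]=(-1)^{k+1}a,\\
\lambda^{k+1}&=\lambda^k+(-1)^{k+1}\rho\tau qa=-\lambda^k.
\end{aligned}
$$

This proves (16) by induction from its values at $k=1$. The multipliers alternate between two distinct values, and $|r^k|=qa>0$ for all $k$. □
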